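# Sharp relative accuracy of the small coordinates of eigenvectors of certain symmetric tridiagonal matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinate of an eigenvector can lie far below the machine precision and still be determined by the matrix to high relative accuracy. Osipov proved this for the $k$ leading, rapidly growing coordinates $X_1,\dots,X_k$ of a unit eigenvector of the tridiagonal matrix of order $n>c$ with unit off-diagonal and diagonal $2+2(j/c)^a$, where $a,c\ge1$. His bound on the amplification of relative errors is $O(\log(1/X_1)\,c^{4a/(a+2)})$.

We determine the worst-case amplification of sufficiently small errors, up to a factor depending only on $a$. For $k\le c$ it is at most of order $c$, $c\log 2c$ or $c^{2a/(a+2)}$, according as $a<2$, $a=2$ or $a>2$, and these orders are attained. For $k>c$ it is of order $\log(1/X_1)$. For $k\le c$, this proves Osipov's conjecture on his algorithm when $a>2$, apart from the value of the constant. For $a\le2$, the conjecture fails under worst-case errors in the data.

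We also prove a relative perturbation bound for eigenvector coordinates of an arbitrary symmetric tridiagonal matrix with positive off-diagonal entries, under a separation condition on eigenvalues. It is sharp for the first coordinate.

**Math subject classification:** 65F15, 65G50, 65Q30

## 1 Introduction

A normwise error bound for an eigenvector says nothing about coordinates smaller than the bound. Such coordinates are needed, for instance, in computations with Bessel functions and prolate spheroidal wave functions. With these applications in mind, Osipov [10] considered the following problem.

Suppose that $a,c\ge1$ are real, that $n>c$ is an integer, and that $A$ is the $n\times n$ symmetric tridiagonal matrix with off-diagonal entries $1$ and diagonal entries
$$A_j=2+2(j/c)^a. \tag{1}$$
Suppose also that $\lambda$ is an eigenvalue of $A$, that $1<k<n$ is an integer, and that
$$2+A_k<\lambda\le 2+A_{k+1}. \tag{2}$$
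Let $X$ be the unit $\lambda$-eigenvector with $X_1>0$. Its first $k$ coordinates increase, often through many orders of magnitude.

An *$\varepsilon$-perturbation* of $A$ is a real symmetric matrix $\tilde A$ with $|\tilde A_{ij}-A_{ij}|\le\varepsilon|A_{ij}|$ for all $i,j$. Let $\tilde\lambda$ be the eigenvalue of $\tilde A$ that has the same position in the ordered spectrum as $\lambda$, and let $\tilde X$ be its unit eigenvector with $\tilde X_1>0$. We put
$$R(\varepsilon)=\sup_{\tilde A}\ \max_{1\le j\le k}\left|\tilde X_j/X_j-1\right|.$$

The main theorem of [10] bounds the relative error of these coordinates by
$$\varepsilon\cdot O(\log(1/X_1))\cdot O\big(c^{4a/(a+2)}\big),\qquad c\to\infty. \tag{3}$$
Conjecture 1 of [10] asserts that, under the same hypotheses, the algorithm of Section 2.2 below evaluates them with relative error at most $100\,c^{2a/(a+2)}\varepsilon$. We know of no later improvement of (3).

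Our principal result gives the exact order of $R$. Define
$$L=c^{a/(a+2)},\qquad K=\max\{k,L\},\qquad
\Phi=\begin{cases}\displaystyle\int_K^{2c}(c/t)^{a/2}\,dt,&k\le c,\\[2mm] k\log(2k/c),&k>c.\end{cases} \tag{4}$$

**Theorem 1.** *For every $a\ge1$ there is a constant $C_a$ with the following property. Suppose that $c,n,\lambda,k$ are as in (1), (2), and that $0<\varepsilon\le1/(C_a\Phi)$. Then*
$$C_a^{-1}\,\Phi\,\varepsilon\le R(\varepsilon)\le C_a\,\Phi\,\varepsilon. \tag{5}$$
*The lower bound is attained by a perturbation that changes only the diagonal and has $\tilde\lambda=\lambda$.*

For comparison with (3), let
$$\Psi(c)=\begin{cases}c,&1\le a<2,\\ c\log 2c,&a=2,\\ c^{2a/(a+2)},&a>2.\end{cases}$$
The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $a$.

**Corollary 1.** *Under the hypotheses of Theorem 1:*

1. *If $k\le c$, then $R(\varepsilon)\lesssim\Psi(c)\,\varepsilon$.*
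2. *If $k>c$, then $R(\varepsilon)\asymp\log(1/X_1)\,\varepsilon$.*
3. *For all sufficiently large $c$ and all $n>c$, some eigenvalue has $k\asymp L$ and $R(\varepsilon)\asymp\Psi(c)\,\varepsilon$.*

**Remark 1.** The product in (3) is thus replaced by the sum $\Psi(c)+\log(1/X_1)$, and neither term can be reduced. For $a=1$, the case of Bessel functions, $c^{4/3}$ becomes $c$. For $a>2$, the exponent of $c$ is halved. The consequences for the conjecture are given in Section 4.

Our second result requires no structure of the diagonal.

**Theorem 2.** *Suppose that $J,\tilde J$ are real symmetric tridiagonal $n\times n$ matrices with positive off-diagonal entries $b_i,\tilde b_i$. Let $\delta$ be the difference between the largest and the smallest eigenvalue of $\tilde J-J$. Let $\lambda$ be an eigenvalue of $J$, and let $X,\tilde X$ be the corresponding unit eigenvectors of $J,\tilde J$, with positive first coordinates.*

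*Given $1\le j\le n$, let $\Sigma_j$ list the other $n-1$ eigenvalues of $J$, followed by the eigenvalues of its leading principal submatrix of order $j-1$. If $|\lambda-\mu|>\delta$ for all $\mu\in\Sigma_j$, then $\tilde X_j/X_j>0$ and*
$$\left|\log\frac{\tilde X_j}{X_j}\right|\le-\sum_{\mu\in\Sigma_j}\log\left(1-\frac{\delta}{|\lambda-\mu|}\right)+\sum_{i=1}^{n-1}\left|\log\frac{\tilde b_i}{b_i}\right|. \tag{6}$$
*For $j=1$ and every $n\ge2$, the ratio of the two sides can be arbitrarily close to $1$.*

**Remark 2.** For $j=1$, only the spectrum of $J$ enters the first sum. So the first coordinate, however small, is well determined whenever $\lambda$ is well separated. The same then holds for the Gauss quadrature weight $X_1^2$.

The propagation of errors in three-term recurrences was studied by Olver [9] and Gautschi [3], and we follow them in using variation of constants. Running the recurrence from both ends also underlies twisted factorizations [12]. Barlow and Demmel [1] gave componentwise bounds for scaled diagonally dominant matrices.

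The splitting into regions of growth, oscillation and decay is taken from [10]. Theorem 4 below is an estimate of discrete WKB type (compare [2], [4]), which we prove directly in order to have uniformity in all parameters. Its proof uses a complex variable from Kreimer, Last and Simon [6] and Lukic [7]. Our first lower bound uses a resonant perturbation, an idea that goes back to von Neumann and Wigner [8].

Section 2 fixes the conventions. Section 3 contains the proofs of the results above. Section 4 treats floating-point arithmetic.

## 2 Mathematical and Numerical Preliminaries

### 2.1 Tridiagonal Matrices

We use the following standard facts [11]. A symmetric tridiagonal matrix $J$ with positive off-diagonal entries $b_i$ has simple eigenvalues, and its eigenvectors have nonzero end coordinates. If $JX=\lambda X$ and $J_m$ is the leading submatrix of order $m$, then
$$X_j/X_1=\det(\lambda-J_{j-1})/(b_1\cdots b_{j-1}). \tag{7}$$
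By simplicity, if $\lambda$ remains an eigenvalue along a continuous path of such matrices, it keeps its position in the ordered spectrum.

### 2.2 Numerical Tools

Put $B_j=\lambda-A_j$, and let $r\le n$ be the largest index with $B_r\ge0$. The algorithm of [10, Section 4.3] has three steps.

**Step A.** Set $x_0=0$, $x_1=1$, and $x_{j+1}=B_jx_j-x_{j-1}$ for $j=1,\dots,r$.

**Step B.** Set $y_{n+1}=0$, $y_n=1$, and $y_{j-1}=B_jy_j-y_{j+1}$ for $j=n,\dots,r+1$.

**Step C.** Set
$$\sigma=\operatorname{sign}(x_ry_r+x_{r+1}y_{r+1})\sqrt{\frac{x_r^2+x_{r+1}^2}{y_r^2+y_{r+1}^2}},\qquad z=(x_1,\dots,x_{r+1},\sigma y_{r+2},\dots,\sigma y_n),$$
and return $z/\|z\|$.

If $r=n$, Step B is omitted and $z=(x_1,\dots,x_n)$. In exact arithmetic the output is $X$.

## 3 Analytical Apparatus

### 3.1 Local Properties of Solutions of the Recurrence

Steps A and B will be treated together, by means of the following notion. In Sections 3.1 and 3.2, implied constants depend only on a fixed number $M\ge1$. In the application, $M$ depends only on $a$.

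A sequence $B_1>\dots>B_N\ge0$ is *regular with scale $\ell\ge1/M$* if there are real numbers $t_0$ and $U>0$ with $N-t_0\le U$, and an increasing function $p\in C^2[0,U]$ with $p(0)=0$ and $p(U)=2$, that satisfy three conditions. Here $P=p+\ell^{-2}$.

- **(R1)** $B_j=2-p(j-t_0)$ for $j\ge t_0$; $B_j>2$ for $j<t_0$; and $B_j\ge2+1/(M\ell^2)$ for $j\le t_0-\ell$.
- **(R2)** $p'(u)\le MP(u)/(u+\ell)$ for $0\le u\le U$.
- **(R3)** $p(u)\ge1/(M\ell^2)$ and $|p''(u)|\le Mp(u)/u^2$ for $\ell\le u\le U$.

Let $d\ge0$ be the number of indices $1\le j\le N$ with $j<t_0$. Put
$$u_j=\max\{j-t_0,0\},\qquad w_j=P(u_j)^{-1/2}\quad(0\le j\le N),\qquad w_{N+1}=w_N.$$
Thus $w_j=\ell$ for $1\le j\le d$. By (R2), $|(P^{-1/2})'|\le M/2$. Hence
$$1\lesssim w_j\le\ell,\qquad|w_{j+1}-w_j|\lesssim1,\qquad w_{j+1}\asymp w_j,\qquad(2-B_j)w_j^2\le1. \tag{8}$$
Also, $w_N\asymp1$ if $N-t_0\ge U-1$.

A *solution* is a real sequence $z_0,\dots,z_{N+1}$ with $z_{j+1}=B_jz_j-z_{j-1}$ for $1\le j\le N$. We write $D_j=z_{j+1}-z_j$ for the differences of the solution under discussion, so that
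$$D_j=D_{j-1}-(2-B_j)z_j.$$
The letter $x$ denotes a solution with $x_0=0$ and $x_1>0$.

We begin with the region of growth (compare [10, Theorem 3]).

**Theorem 3.** *Suppose that $1\le m\le d$, and put $g_m=\min\{m,(B_m^2-4)^{-1/2}\}$. Then $0<x_m<x_{m+1}$, $D_{m-1}<D_m$, and*
$$\sum_{i\le m}x_i^2\le g_mx_mx_{m+1},\qquad\sum_{i\le d}x_i^2\lesssim\ell\,x_d^2. \tag{9}$$

*Proof.* Monotonicity follows by induction from $B_m>2$. It gives the first bound with $m$ in place of $g_m$.

Let $\xi_m>1$ solve $\xi+1/\xi=B_m$. These numbers decrease, so induction gives $x_{m+1}/x_m\ge\xi_m$. Therefore $x_i\le\xi_m^{i-m}x_m$ for $i\le m$, and
$$\sum_{i\le m}x_i^2\le\frac{x_m^2}{1-\xi_m^{-2}}\le\frac{x_mx_{m+1}}{\xi_m-\xi_m^{-1}}=\frac{x_mx_{m+1}}{\sqrt{B_m^2-4}}.$$

For the second bound, take $m=d-\lceil\ell\rceil$. If $m\ge1$, then $g_m\lesssim\ell$ by (R1). There are at most $\lceil\ell\rceil$ remaining terms, each at most $x_d^2$. ∎

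Beyond the region of growth, a quadratic form is almost conserved.

**Theorem 4.** *Suppose that $z$ is a nonzero solution, and put*
$$I_j(z)=z_j^2/w_j+w_jD_j^2.$$
*Then $I_j(z)\asymp I_d(z)$ for $d\le j\le N$. In particular,*
$$z_j^2\lesssim w_jI_d(z),\qquad d\le j\le N+1. \tag{10}$$

*Proof.* Let $T\ge1$ be a constant, chosen below. We consider the steps $j\to j+1$ with $d\le j<N$.

There are $O(\ell)$ steps with $u_j<T\ell$. For these, (R2) gives $w_j\asymp w_{j+1}\asymp\ell$ and $0\le2-B_{j+1}\lesssim\ell^{-2}$. Each step acts on $(z_j/\ell,D_j)$ by two shears, with parameters $1/\ell$ and $-(2-B_{j+1})\ell$. These shears and their inverses have norm $1+O(1/\ell)$. So all these steps together change $I_j$ by a bounded factor.

For $u\ge\ell$, define $\theta(u)\in(0,\pi/2]$ by $2\cos\theta=2-p$. By (R2) and (R3),
$$\theta\asymp P^{1/2}\ge1/\ell,\qquad0\le\theta'\lesssim\theta/u,\qquad|\theta''|\lesssim\theta/u^2,$$
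and consequently
$$|(\cot\theta)'|\lesssim\ell/u,\qquad|(\cot\theta)''|\lesssim\ell/u^2. \tag{11}$$
Put $\theta_j=\theta(u_j)$ and $\Delta_j=\theta_{j+1}-\theta_j\lesssim\theta_j/u_j$. Define
$$\zeta_j=z_{j+1}-e^{-\mathrm i\theta_j}z_j,\qquad\omega_j=\overline{\zeta_j}/\zeta_j.$$
The real and imaginary parts of $\zeta_j$ are $D_j+(1-\cos\theta_j)z_j$ and $z_j\sin\theta_j$. Hence $|\zeta_j|^2/\sin\theta_j\asymp I_j$.

The recurrence gives
$$\zeta_{j+1}=e^{\mathrm i\theta_{j+1}}\zeta_j\big(1+\gamma_j(1-\omega_j)\big),\qquad
\gamma_j=\frac{e^{-\mathrm i\theta_j}-e^{-\mathrm i\theta_{j+1}}}{2\mathrm i\sin\theta_j}=\frac{\Delta_je^{-\mathrm i\theta_j}}{2\sin\theta_j}+O(u_j^{-2}).$$
Since $\gamma_j=O(1/u_j)$, we can choose $T$ so that $|\gamma_j|\le1/4$ whenever $u_j\ge T\ell$. For such $j$,
$$\log\frac{|\zeta_{j+1}|}{|\zeta_j|}=\frac12\log\frac{\sin\theta_{j+1}}{\sin\theta_j}-\operatorname{Re}(\gamma_j\omega_j)+O(u_j^{-2}),$$
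$$\omega_j-\omega_{j+1}=2\mathrm i\,e^{-\mathrm i\theta_j}\sin\theta_j\,\omega_j+O(1/u_j).$$
Put $\beta_j=\cot\theta_j-\cot\theta_{j+1}=\Delta_j/\sin^2\theta_j+O(\ell u_j^{-2})$. Then
$$\gamma_j\omega_j=\frac{\beta_j(\omega_j-\omega_{j+1})}{4\mathrm i}+O(\ell u_j^{-2}).$$

By (11), $\beta_j=O(1)$ and $\beta_j-\beta_{j+1}=O(\ell u_j^{-2})$. Also, $\sum_{u_j\ge\ell}\ell u_j^{-2}\lesssim1$ and $|\omega_j|=1$. Summation by parts shows that the partial sums of $\gamma_j\omega_j$ are bounded. Thus $|\zeta_j|^2/\sin\theta_j$ changes by a bounded factor over the remaining steps.

Finally, (10) follows from $z_j^2\le w_jI_j$, together with $z_{N+1}=z_N+D_N$ and (8). ∎

From now on $I=I_d(x)$. The next theorem bounds the norm of $x$ from below.

**Theorem 5.** *For $0\le j\le N$,*
$$(|x_j|+|x_{j+1}|)\,|D_j|\lesssim I. \tag{12}$$
*Suppose also that $d\le m\le N$, and that either $x_{m+1}=0$ or $w_m\lesssim1$. Then*
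$$I\sum_{j=d}^mw_j\lesssim\sum_{j=1}^{m+1}x_j^2. \tag{13}$$

*Proof.* For $j\ge d$, the left side of (12) is at most $2|x_jD_j|+D_j^2\lesssim I_j$. For $j\le d$, it increases with $j$ by Theorem 3.

Let $S$ be the right side of (13), and let $Z=\sum_{j=0}^mw_j^2D_j^2$. Summation by parts gives
$$Z=w_m^2D_mx_{m+1}+\sum_{j=1}^m(2-B_j)w_j^2x_j^2+\sum_{j=1}^m(w_{j-1}^2-w_j^2)x_jD_{j-1}.$$
By (8) and the Cauchy–Schwarz inequality, $Z\lesssim S+\sqrt{SZ}$, and so $Z\lesssim S$. Now sum the relation $w_jI\asymp x_j^2+w_j^2D_j^2$ over $d\le j\le m$. ∎

### 3.2 Error Analysis

Errors in the data and rounding errors both lead to a recurrence of the form
$$\tilde x_{j+1}=(B_j+e_j)\tilde x_j-(1+f_j)\tilde x_{j-1}. \tag{14}$$

**Theorem 6.** *Suppose that $B_1,\dots,B_N$ is regular, and that either $x_{N+1}=0$ or $N-t_0\ge U-1$. Let $1\le i_0\le N$, and put*
$$W=\sum_{m=i_0}^{d-1}g_m+\ell^2+\sum_{j=d+1}^Nw_j.$$
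*Suppose also that $\tilde x_j=x_j$ for $j=i_0-1,i_0$, and that (14) holds for $i_0\le j\le N$ with $|e_j|+|f_j|\le\eta$. If $\eta W$ is below a sufficiently small constant, then:*

1. *$|\tilde x_j/x_j-1|\lesssim\eta W$ for $i_0\le j\le d$.*
2. *$\sum_{j=i_0}^{N+1}(\tilde x_j-x_j)^2\lesssim(\eta W)^2\sum_{j=1}^{N+1}x_j^2$.*
3. *If $N-t_0\ge U-1$, the vector $(\tilde x_N,\tilde x_{N+1})$ approximates $(x_N,x_{N+1})$ with relative error $O(\eta W)$ in norm.*

*Proof.* Put $h_j=x_j$ for $j\le d$, and $h_j=\sqrt{w_jI}$ for $d<j\le N+1$. By Theorems 3 and 4, $|x_j|\lesssim h_j$ and $h_{j-1}\lesssim h_j$.

Let $G(\cdot,i)$ be the solution with $G(i,i)=0$ and $G(i+1,i)=1$. Then
$$\tilde x_j-x_j=\sum_{i=i_0}^{j-1}G(j,i)\,(e_i\tilde x_i-f_i\tilde x_{i-1}). \tag{15}$$
We claim that $|G(j,i)|\,h_i\lesssim v_ih_j$ for $1\le i<j\le N+1$, where
$$v_i=w_i\quad(i>d),\qquad v_i=x_i^2\sum_{m=i}^{d-1}\frac1{x_mx_{m+1}}+\frac{\ell x_i^2}{x_d^2}\quad(i\le d).$$

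If $i\ge d$, then $I_i(G(\cdot,i))=w_i$, so Theorem 4 gives $|G(j,i)|\lesssim\sqrt{w_iw_j}$. This proves the claim for $i>d$.

If $i<j\le d+1$, constancy of the Wronskian gives
$$G(j,i)=x_ix_j\sum_{m=i}^{j-1}\frac1{x_mx_{m+1}},$$
which proves the claim for $j\le d$.

If $i\le d<j$, then
$$G(j,i)=x_ix_j\sum_{m=i}^{d-1}\frac1{x_mx_{m+1}}+\frac{x_i}{x_d}\,G(j,d),$$
because both sides are solutions and they agree at $j=d,d+1$. Since $I\ge x_d^2/\ell$, we have $|G(j,d)|\lesssim\sqrt{\ell w_j}\le\ell h_j/x_d$. The claim follows in this case too.

Interchanging the order of summation and using (9), we obtain $\sum_{i=i_0}^Nv_i\lesssim W$. Put $Q=\max_{j\ge i_0}|\tilde x_j-x_j|/h_j$. Then (15) gives $Q\lesssim\eta W(1+Q)$, and hence $Q\lesssim\eta W$.

This is statement 1. Statement 2 follows because $\sum h_j^2\lesssim\sum x_j^2$, by (13) with $m=N$. Under the hypothesis of statement 3 we have $w_N\asymp1$, so $h_N^2+h_{N+1}^2\lesssim I\asymp x_N^2+x_{N+1}^2$. ∎

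Where $|B_j|$ is large, a contraction argument suffices. It requires no regularity.

**Theorem 7.** *Suppose that $|B_j|\ge4$ and $\eta_j:=(|e_j|+|f_j|)/|B_j|\le1/8$ for $1\le j\le m$. Let $x$ and $\tilde x$ satisfy the exact recurrence and (14), respectively, with $x_0=\tilde x_0=0$ and $x_1,\tilde x_1\ne0$. Then the ratios $t_j=x_j/x_{j+1}$ and $\tilde t_j=\tilde x_j/\tilde x_{j+1}$ have modulus at most $1/3$.*

*Put $\eta=\max\eta_j$, and scale $\tilde x$ so that $\tilde x_{m+1}=x_{m+1}$. Then $|\tilde x_m/x_m-1|\le\frac32\eta$, and*
$$\max_{1\le j\le m}\left|\frac{\tilde x_j}{x_j}-1\right|\le\exp\Big(\tfrac32\sum_{j\le m}\eta_j\Big)-1,\qquad\sum_{j\le m}(\tilde x_j-x_j)^2\lesssim\eta^2x_{m+1}^2.$$

*Proof.* We have $1/\tilde t_j=B_j+e_j-(1+f_j)\tilde t_{j-1}$, with $\tilde t_0=0$. By induction,
$$|1/\tilde t_j|\ge\tfrac78|B_j|-\tfrac13\ge\tfrac34|B_j|\ge3,$$
and the same holds for $t_j$. Put $\delta_0=0$ and $\delta_j=|\tilde t_j/t_j-1|$. Then
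$$\delta_j=|\tilde t_j|\,\big|{-e_j}+f_j\tilde t_{j-1}+\tilde t_{j-1}-t_{j-1}\big|\le\tfrac43\eta_j+\tfrac19\delta_{j-1}.$$
Hence $\max\delta_j\le\frac32\eta$ and $\sum\delta_j\le\frac32\sum\eta_j$.

Since $x_j=t_j\cdots t_m\,x_{m+1}$, the relative bounds follow. Telescoping the product gives $|\tilde x_j-x_j|\le\frac32\eta\,q\,3^{-q}|x_{m+1}|$ with $q=m+1-j$, which proves the last bound. ∎

### 3.3 Error Analysis of the Matrices (1)

We return to $B_j=\lambda-A_j$. Define $\kappa<\tau<\nu$ by
$$\lambda=4+2(\kappa/c)^a,\qquad\tau^a=\kappa^a+c^a,\qquad\nu^a=\kappa^a+2c^a.$$
At these points the function $\lambda-2-2(t/c)^a$ equals $2$, $0$ and $-2$, respectively. We have $k<\kappa\le k+1$ and $r=\min\{n,\lfloor\tau\rfloor\}$. Also,
$$\tau\asymp\nu\asymp k+c,\qquad\tau-\kappa\le c,\qquad\lambda=2(\nu/c)^a,\qquad\nu\log\lambda\lesssim\Phi. \tag{16}$$
In particular, $\Phi\gtrsim c$. Put $n_0=\min\{n,\lceil2\nu\rceil\}$. Since $A_j=2+\lambda(j/\nu)^a$,
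$$A_j\lesssim\lambda\quad(j\le n_0),\qquad|B_j|\ge6\ \text{ and }\ \lambda+A_j\le3|B_j|\quad(j>n_0). \tag{17}$$

We call the problem *steep* if $k>c$ and $A_{k+1}-A_k\ge6$. The steep case is treated separately.

The *left sequence* is $B_1,\dots,B_r$, with
$$t_0=\kappa,\quad U=\tau-\kappa,\quad p(u)=2\big((\kappa+u)^a-\kappa^a\big)/c^a,\quad H=K,\quad i_0=1.$$
For it, $d=k$. If $r<n$, the *right sequence* is $-B_n,\dots,-B_{r+1}$, with
$$t_0=n+1-\nu,\quad U=\nu-\tau,\quad p(u)=2\big(\nu^a-(\nu-u)^a\big)/c^a,\quad H=\nu,\quad i_0=n+1-n_0.$$
Its solution $x$ is $(-1)^{j+1}y_{n+1-j}$, with $y$ from Step B.

If $r<n$, both sequences satisfy $U-1\le N-t_0\le U$. If $r=n$, the left one has $x_{N+1}=0$. For each sequence we put
$$s=H^{a-1}/c^a,\qquad\ell=s^{-1/3}.$$
Since $H\ge L$ and $L^{a+2}=c^a$, we have $\ell\le L\le H$. If $H=L$, then $\ell=L$.

**Theorem 8.** *Suppose that the problem is not steep. Then both sequences are regular with scale $\ell$, with $M$ depending only on $a$. For both of them, $\lambda W\lesssim\Phi$.*

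*Proof.* If $k\le c$, then $H\lesssim c$ and $s\lesssim1/c$. If $k>c$, then $s\asymp A_{k+1}-A_k<6$. Thus $\ell\gtrsim1$ in both cases.

On the right, $\nu-u\asymp\nu$, so $p'\asymp s$. On the left, $p(u)\asymp u(\kappa+u)^{a-1}/c^a$ and $\kappa+\ell\asymp K$. As $\ell^{-2}=s\ell$, both sequences satisfy
$$P(u)\asymp\frac{(u+\ell)(u+H)^{a-1}}{c^a},\qquad p'(u)\lesssim\frac{(u+H)^{a-1}}{c^a},\qquad|p''(u)|\lesssim\frac{p'(u)}u, \tag{18}$$
and $p(u)\asymp P(u)$ for $u\ge\ell$. This gives (R2) and (R3).

By convexity of $t^a$, the $j$th term of either sequence is at least
$$2+2s(t_0-j)\qquad(j<t_0), \tag{19}$$
except possibly on the left when $k<L$. This gives (R1). In the exceptional case $t_0-\ell<1$, and the last requirement of (R1) is vacuous.

We turn to $W$. For both sequences $d-i_0\le2H$. So (19) gives
$$\sum_{m=i_0}^{d-1}g_m\le\int_0^{2H}\frac{dv}{\sqrt{2sv(2sv+4)}}=\frac1s\operatorname{arsinh}\sqrt{sH}\le\sqrt{H/s}. \tag{20}$$
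In the exceptional case, $g_m\le m$ bounds the same sum by $L^2=\sqrt{H/s}$. Moreover,
$$\sum_{j=d+1}^Nw_j\le\ell+\int_0^UP(u)^{-1/2}\,du.$$

Consider first the left sequence with $k\le c$. Then $\lambda\asymp1$ and $U\le c$. Also,
$$\ell^2=\sqrt{\ell/s}\le\sqrt{K/s}\asymp\int_K^{2K}(c/t)^{a/2}\,dt\le\Phi.$$
By (18), the integral of $P^{-1/2}$ is at most a constant times
$$\int_0^K(su)^{-1/2}\,du+\int_K^c(c/u)^{a/2}\,du\lesssim\Phi.$$
Hence $\lambda W\lesssim\Phi$.

In all other cases $H\asymp\nu$ and $\lambda\asymp sH$. From $su\lesssim P(u)\lesssim1$ we get $U\lesssim1/s$, so the integral of $P^{-1/2}$ is $O(1/s)$. Also, $\ell^2\lesssim\ell^3=1/s$. By (20), $W\lesssim s^{-1}\log\lambda$. Therefore $\lambda W\lesssim\nu\log\lambda\lesssim\Phi$. ∎

**Theorem 9.** *Suppose that the problem is not steep, and that Steps A and B are replaced by*
$$\tilde x_{j+1}=(B_j+e_j)\tilde x_j-(1+f_j)\tilde x_{j-1}\quad(j\le r),\qquad\tilde y_{j-1}=(B_j+e_j)\tilde y_j-(1+f_j)\tilde y_{j+1}\quad(j>r),$$
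*with the same initial values, where*
$$|e_j|+|f_j|\lesssim\varepsilon(\lambda+A_j). \tag{21}$$
*If $\Phi\varepsilon$ is below a sufficiently small constant, then the first $k$ coordinates returned by Step C have relative error $O(\Phi\varepsilon)$.*

*Proof.* By (17) and Theorem 8, Theorem 6 applies to the left sequence with $\eta\lesssim\varepsilon\lambda$ and $\eta W\lesssim\Phi\varepsilon$.

Suppose that $r<n$. Step C is unaffected by a rescaling of $\tilde y$. If $n_0<n$, then (17) allows us to apply Theorem 7 to the indices $n,\dots,n_0+1$, with $\eta_j\lesssim\varepsilon$. After rescaling,
$$\tilde y_{n_0}=y_{n_0},\qquad\tilde y_{n_0+1}=y_{n_0+1}(1+O(\varepsilon)),\qquad\sum_{j>n_0}(\tilde y_j-y_j)^2\lesssim\varepsilon^2y_{n_0}^2.$$
The discrepancy at $n_0+1$ can be absorbed into $f_{n_0}$. Thus, whether or not $n_0<n$, Theorem 6 applies to the right sequence, again with $\eta W\lesssim\Phi\varepsilon$.

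The exact pairs $(x_r,x_{r+1})$ and $(y_r,y_{r+1})$ are parallel. So statement 3 of Theorem 6 gives $\tilde\sigma=\sigma(1+O(\Phi\varepsilon))$. Statement 2 then gives $\|\tilde z-z\|\lesssim\Phi\varepsilon\|z\|$, and it gives the same bound directly when $r=n$. Statement 1 completes the proof. ∎

**Proof of the upper bound in Theorem 1.** In the sense of quadratic forms,
$$\pm(\tilde A-A)\le\varepsilon(\operatorname{diag}(A_j)+2)\le\varepsilon(A+4).$$
By the minimax principle, $|\tilde\lambda-\lambda|\le\varepsilon(\lambda+4)\le2\varepsilon\lambda$.

Denote the off-diagonal entries of $\tilde A$ by $\tilde b_j$, and put $\tilde b_0=\tilde b_n=1$. Divide row $j$ of $\tilde A\tilde X=\tilde\lambda\tilde X$ by $\tilde b_j$ or by $\tilde b_{j-1}$. The result is a forward or a backward recurrence that satisfies (21). Applied to these recurrences, Step C returns exactly $\tilde X$. If the problem is not steep, Theorem 9 finishes the proof.

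Suppose that it is steep, and put $s=k^{a-1}/c^a$. Then $s\gtrsim1$ and $\lambda\asymp sk$. At a coordinate of $X$ of largest modulus, $|B_j|\le2$. Together with (2), this forces $|B_{k+1}|\le2$.

For $j\ne k+1$, convexity gives $|A_j-A_{k+1}|\ge6$. Hence
$$|B_j|\ge\tfrac23|A_j-A_{k+1}|\ge4,\qquad\frac{\lambda+A_j}{|B_j|}\lesssim1+\frac k{|k+1-j|}.$$
Apply Theorem 7 to the indices $1,\dots,k$ and to the indices $n,\dots,k+2$, with both eigenvectors scaled to have coordinate $k+1$ equal to $1$. Their norms agree to relative accuracy $O(k\varepsilon)$. Their first $k$ coordinates agree to relative accuracy $O(k\varepsilon\log2k)$.

Finally, $k\lesssim sk=(k/c)^a$. Therefore $k\log2k\lesssim\Phi$. ∎

### 3.4 Lower Bounds

We construct two explicit perturbations of the diagonal. Each depends continuously on $\varepsilon$ and retains $\lambda$ as an eigenvalue, so that $\tilde\lambda=\lambda$ by Section 2.1.

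**Proof of the lower bound in Theorem 1.**

*Case 1: $K\le c/16$, and $c$ exceeds a sufficiently large constant.* We use the left sequence, with its solution scaled to be $X$. Put $m=\lfloor c/2\rfloor$ and $S_j=X_1^2+\dots+X_j^2$. Then $B_j\ge1$ for $j\le m$.

Since $m-1\ge c/4$ and $\kappa\le c/8$, we have $w_{m-1}\asymp1$. In particular, $X_{m-1}^2\lesssim I$.

For $K\le j<m$ we have $P(u_j)\le3(j/c)^a$, because $\ell^{-2}=s\ell\le(K/c)^a$. So (13), applied with $m-1$ in place of $m$, gives
$$S_m\gtrsim I\int_{2K}^{c/4}(c/t)^{a/2}\,dt\gtrsim I\Phi. \tag{22}$$

Put $\chi_j=1$ for $j<m$, and $\chi_j=0$ otherwise. For $\gamma>0$, define
$$F_j=\sum_{i<j}\chi_iX_iX_{i+1},\qquad\phi_j=1+\gamma F_j,\qquad\tilde A_j=A_j-\gamma\,\frac{\chi_jX_{j+1}^2-\chi_{j-1}X_{j-1}^2}{\phi_j},$$
where $X_0=X_{n+1}=0$. Since $\phi_{j+1}-\phi_j=\gamma\chi_jX_jX_{j+1}$,
$$\phi_{j+1}X_{j+1}+\phi_{j-1}X_{j-1}=(\lambda-\tilde A_j)\,\phi_jX_j.$$
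Thus $Y=(\phi_jX_j)$ is a $\lambda$-eigenvector of $\tilde A$, and $Y_1=X_1$.

For $j\le m$, the recurrence gives $2F_j=\sum_{i<j}B_iX_i^2+X_{j-1}X_j$. By (12), it follows that for all $j$
$$2F_j\ge S_{\min\{j,m\}}-O(I). \tag{23}$$

Choose $\gamma=\varepsilon/(CI)$ with a sufficiently large constant $C$. Then $\phi_j\ge1/2$, by (23). Also, $|\tilde A_j-A_j|\le\varepsilon$, by (12) for $j<m$ and by $X_{m-1}^2\lesssim I$ for $j=m$. The entries with $j>m$ are unchanged.

Next,
$$\sum_jX_j^2S_{\min\{j,m\}}\ge\tfrac12S_m^2+S_m(1-S_m)\ge\tfrac12S_m.$$
Since $\Phi\gtrsim c$ is large, (22) and (23) yield
$$\|Y\|^2-1\ge2\gamma\sum_jX_j^2F_j\ge\gamma\big(\tfrac12S_m-O(I)\big)\gtrsim\Phi\varepsilon.$$
As $\tilde X_1/X_1=1/\|Y\|$, we conclude that $R(\varepsilon)\gtrsim\Phi\varepsilon$.

*Case 2: all remaining parameters.* Here either $k>c/16$ or $c\lesssim1$, so $k\gtrsim c$. If $k\le c$, then $\Phi\asymp k$.

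The ratios $\rho_j=X_{j+1}/X_j$ satisfy $1<\rho_j\le B_j$ for $j\le k$. Put
$$\tilde\rho_j=\rho_j+\varepsilon A_j\quad(j<k),\qquad\tilde\rho_k=\rho_k.$$
Define $Y_j=X_j$ for $j\ge k$, and $Y_j=Y_{j+1}/\tilde\rho_j$ for $j<k$. Then $Y$ is a $\lambda$-eigenvector of the matrix obtained by replacing $A_j$, for $j\le k$, with
$$\tilde A_j=A_j-(\tilde\rho_j-\rho_j)+\big(1/\rho_{j-1}-1/\tilde\rho_{j-1}\big).$$
The last bracket is omitted for $j=1$. Both brackets lie in $[0,\varepsilon A_j]$, so this is an $\varepsilon$-perturbation.

Let $R$ be the largest relative change that it causes in $X_1,\dots,X_k$. By the upper bound, we may assume that $R\le1/2$. Then
$$1+4R\ge\frac{1+R}{1-R}\ge\frac{\tilde X_k/X_k}{\tilde X_1/X_1}=\prod_{j<k}\frac{\tilde\rho_j}{\rho_j}\ge1+\varepsilon\sum_{j<k}\frac{A_j}{B_j}.$$

Put $s=k^{a-1}/c^a$. For $1\le v\le k/2$ we have $A_{k-v}\gtrsim1+sk$ and $B_{k-v}\lesssim1+sv$. Hence
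$$\sum_{j<k}\frac{A_j}{B_j}\gtrsim\sum_{v=1}^k\frac{1+sk}{1+sv}\ge k\max\left\{1,\ \log\Big(1+\frac{sk}{1+s}\Big)\right\}.$$
If $k>c$, then $sk/(1+s)\ge\frac12\min\{k,sk\}\ge k/(2c)$. Thus the sum is $\gtrsim\Phi$ both for $k\le c$ and for $k>c$. ∎

**Remark 3.** If $k\le c$, both constructions change $A_j$ by $O(\varepsilon)$, and only where $\lambda-A_j\ge1$. For such $k$, the lower bound therefore also holds when it is the differences $\lambda-A_j$ that are known to relative precision $\varepsilon$. This is the setting of [10, Theorem 19].

**Proof of Corollary 1.** Statement 1 follows from $\int_L^{2c}(c/t)^{a/2}\,dt\asymp\Psi(c)$.

Suppose that $k>c$. For $j\le k/2$ we have $X_{j+1}/X_j\ge B_j-1\ge1+k/c$. Hence $\log(1/X_1)\gtrsim\Phi$.

Conversely, (17) and the recurrence give $|X_j|\le(C\lambda)^{n_0}X_1$ for $j\le n_0$, with $C$ depending only on $a$. Beyond $n_0$, the coordinates decay geometrically by Theorem 7. Since $\|X\|=1$, we get $\log(1/X_1)\lesssim\nu\log\lambda\lesssim\Phi$. This proves statement 2.

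For statement 3, fix a nonzero smooth function $\varphi$ supported in $[0,1]$ and a constant $T\ge1$. Put $v_j=\varphi(j/L-T)$ and $\mu=4+2T^aL^{-2}$. For large $c$, the support of $v$ lies well inside $[1,n]$, and
$$((A-\mu)v)_j=v_{j+1}-2v_j+v_{j-1}+2L^{-2}\big((j/L)^a-T^a\big)v_j.$$
Thus $\|(A-\mu)v\|\le C\,T^{a-1}L^{-2}\|v\|$, with $C$ independent of $T$. If $T\ge C$, some eigenvalue satisfies
$$T^a\le L^2(\lambda-4)=2(\kappa/L)^a\le3T^a.$$
For this eigenvalue, $k\asymp L$ and $\Phi\asymp\Psi(c)$. ∎

### 3.5 General Tridiagonal Matrices

**Proof of Theorem 2.** Put $E=\tilde J-J$, and consider the path $J+tE$, $0\le t\le1$. We first work at a fixed $t$, which we suppress from the notation. A dot denotes the derivative in $t$.

Let $v^\mu$ be the unit eigenvectors belonging to the eigenvalues $\mu\ne\lambda$, and put
$$\Gamma=\sum_{\mu\ne\lambda}\frac{v^\mu(v^\mu)^T}{\lambda-\mu},\qquad y=EX,\qquad\beta_i=\dot b_i/b_i.$$
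First-order perturbation theory gives $\dot X=\Gamma y$. Let $\mathbf e_i$ be the coordinate vectors, and put $g^{im}=X_m\mathbf e_i-X_i\mathbf e_m$ for $i<m$. Comparison of coordinates shows that
$$y-(y^TX)X=\sum_{i<m}(y_iX_m-y_mX_i)\,g^{im}. \tag{24}$$

Fix $i<m$, and put $u=\Gamma g^{im}$ and $\alpha=u_1/X_1$. Since $g^{im}\perp X$, we have $(\lambda-J)u=g^{im}$. The first $i-1$ rows of this system are homogeneous, so $u_q=\alpha X_q$ for $q\le i$. Row $i$ then gives $\alpha X_{i+1}=u_{i+1}+X_m/b_i$. As $E$ is tridiagonal, $\alpha y_i=(Eu)_i+\beta_iX_m$. Therefore
$$\alpha\,(y_iX_m-y_mX_i)=(Eu)_iX_m-u_iy_m+\beta_iX_m^2.$$
The small number $X_1$ no longer appears as a divisor on the right.

We sum over $i<m$, use (24), and expand $u$ in the vectors $v^\mu$. The result is
$$\frac{\dot X_1}{X_1}=\sum_{\mu\ne\lambda}\frac{Q(v^\mu)}{\lambda-\mu}+\sum_i\beta_i\sum_{m>i}X_m^2, \tag{25}$$
where
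$$Q(v)=\sum_{i<m}(v_iX_m-v_mX_i)\big((Ev)_iX_m-v_i(EX)_m\big).$$

For a unit vector $v\perp X$, Lagrange's identity gives $\sum_{i<m}(v_iX_m-v_mX_i)^2=1$. The second factor in $Q(v)$ is the $(i,m)$ entry of $EZ-ZE$, where $Z=vX^T$. In an eigenbasis of $E$, one sees that this commutator has Frobenius norm at most $\delta$. Hence $|Q(v)|\le\delta$.

By (7), passing from $X_1$ to $X_j$ adds to (25) the terms
$$\sum_\mu\frac{\dot\lambda-\dot\mu}{\lambda-\mu}-\sum_{i<j}\beta_i,$$
where $\mu$ runs over the spectrum of $J_{j-1}$. The total coefficient of each $\beta_i$ then lies in $[-1,1]$.

The derivative of any eigenvalue of $J$ or $J_{j-1}$ is a Rayleigh quotient of $E$. So $|\dot\lambda-\dot\mu|\le\delta$, and
$$|\lambda(t)-\mu(t)|\ge|\lambda(0)-\mu(0)|-t\delta>0$$
for every member of $\Sigma_j$. By (7), $X_j$ does not vanish along the path. We obtain
$$\left|\frac{\dot X_j}{X_j}\right|\le\sum_{\mu\in\Sigma_j}\frac{\delta}{|\lambda(0)-\mu(0)|-t\delta}+\sum_i|\beta_i|.$$
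Integration over $[0,1]$ gives (6).

For sharpness, let $J$ have diagonal entries $\mu_1<\dots<\mu_{n-1}<\lambda_0$ and off-diagonal entries $h>0$. Obtain $\tilde J$ by lowering the last diagonal entry by $\delta$, where $0<\delta<\lambda_0-\mu_{n-1}$. Consider the largest eigenvalue, and let $h\to0$. Then $X_n,\tilde X_n\to1$, so (7) gives
$$\frac{\tilde X_1}{X_1}\to\prod_{i<n}\frac{\lambda_0-\mu_i}{\lambda_0-\mu_i-\delta}.$$
The two sides of (6) thus have the same positive limit. ∎

## 4 Accuracy of the Numerical Algorithm

We use the standard model of floating-point arithmetic [5]. Each arithmetic operation and each square root has relative error at most $\varepsilon$, and there is no overflow or underflow. As in [10], the index $r$ is defined by the exact data.

**Theorem 10.** *Suppose that the hypotheses of Theorem 1 hold, with $C_a$ sufficiently large, and that either $k\le c$ or $A_{k+1}-A_k<6$. Suppose also that $\lambda$ and the $A_j$ are supplied with relative errors at most $\varepsilon$, and that $\|z\|^2$ is accumulated in order of decreasing index. Then the algorithm of Section 2.2 evaluates $X_1,\dots,X_k$ with relative error at most $C_a\Phi\varepsilon$.*

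*Proof.* One step of either recurrence consists of forming $\lambda-A_j$, one multiplication and one subtraction. The computed values therefore satisfy the recurrences of Theorem 9, with (21).

It remains to account for rounding in Step C. The two matching pairs are nearly parallel, so the sign of their inner product is computed correctly. Forming $\tilde\sigma$ and the products $\tilde\sigma\tilde y_j$ adds relative errors $O(\varepsilon)$.

In the sum of squares, the $j$th term acquires a relative error of at most $(1+\varepsilon)^{j+1}-1$. For $j>n_0$, Theorem 7 gives $|\tilde z_j|\lesssim3^{n_0-j}\|\tilde z\|$. So the sum has relative error $O(n_0\varepsilon)$, which is $O(\Phi\varepsilon)$ by (16). The square root and the final division add $O(\varepsilon)$. ∎

**Corollary 2.** *Suppose that the hypotheses of Theorem 10 hold, that $a>2$, and that $k\le c$. Then the relative errors of the computed $X_1,\dots,X_k$ are $\lesssim c^{2a/(a+2)}\varepsilon$.*

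This is the bound of Conjecture 1 of [10], with a constant depending on $a$ in place of $100$.

**Remark 4.** Both restrictions in Corollary 2 have a reason, if errors in the entries are understood in the worst case. Given $\lambda$ and one of the perturbed diagonals of Section 3.4, the algorithm returns $\tilde X$ even in exact arithmetic. Its error is then $\gtrsim\Phi\varepsilon$.

For $1\le a\le2$, we have $\Psi(c)/c^{2a/(a+2)}\to\infty$. By statement 3 of Corollary 1, the conjectured bound then fails with any constant. For every $a$, it also fails if $k$ is unrestricted. Indeed, for fixed $c$ the largest eigenvalue has $k\to\infty$ as $n\to\infty$, and then $\Phi\to\infty$.

**Remark 5.** Our lower bounds concern worst-case errors. They do not describe the typical effect of rounding to nearest, where cancellation may occur, and so they do not conflict with the experiments in [10]. For $a=4$, $c=10^6$ and $k=37{,}584$, formula (4) gives $\Phi\varepsilon\approx3\cdot10^{-9}$ in double precision. The relative error of $X_1$ reported in [10, Table 4] is about $4\cdot10^{-9}$.

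## References

[1] J. Barlow, J. Demmel, Computing accurate eigensystems of scaled diagonally dominant matrices, *SIAM J. Numer. Anal.* 27 (1990), 762–791.

[2] O. Costin, R. D. Costin, Rigorous WKB for finite order linear recurrence relations with smooth coefficients, arXiv:math/0608413.

[3] W. Gautschi, Computational aspects of three-term recurrence relations, *SIAM Rev.* 9 (1967), 24–82.

[4] J. S. Geronimo, O. Bruno, W. Van Assche, WKB and turning point theory for second-order difference equations, in *Spectral Methods for Operators of Mathematical Physics*, Birkhäuser, 2004.

[5] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[6] Y. Kreimer, Y. Last, B. Simon, Monotone Jacobi parameters and non-Szegő weights, *J. Approx. Theory* 157 (2009), 144–171.

[7] M. Lukic, Spectral edge behavior for eventually monotone Jacobi and Verblunsky coefficients, arXiv:1705.09461.

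[8] J. von Neumann, E. Wigner, Über merkwürdige diskrete Eigenwerte, *Phys. Z.* 30 (1929), 465–467.

[9] F. W. J. Olver, Error analysis of Miller's recurrence algorithm, *Math. Comp.* 18 (1964), 65–74.

[10] A. Osipov, Evaluation of small elements of the eigenvectors of certain symmetric tridiagonal matrices with high relative accuracy, arXiv:1208.4906.

[11] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, 1998.

[12] B. N. Parlett, I. S. Dhillon, Fernando's solution to Wilkinson's problem: an application of double factorization, *Linear Algebra Appl.* 267 (1997), 247–279.
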